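# A short proof of the quasi-Monte Carlo error bound for mixture distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Dick and Pillichshammer bounded the error of a quasi-Monte Carlo rule for mixtures of product densities on an interval in $\mathbb R^s$. Their proof rests on an earlier estimate obtained from Haar and Walsh expansions. We give an elementary proof that starts from the definition of a digital $(t,s)$-sequence. Its main step is to bisect a cube repeatedly and count binary words with few ones.

The resulting bound is smaller by a factor of at least $5\log(2N)$ in its leading term. It requires neither triangular generating matrices nor invertible distribution functions. The error bounds for hat function approximations and for the partition of unity algorithm follow, with the same improvement.

**Keywords:** quasi-Monte Carlo, mixture distributions, digital sequences, discrepancy

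## 1 Introduction

This note concerns the computation of integrals

$$\int_{[\boldsymbol a,\boldsymbol b]} f(\boldsymbol x)\,\overline\varphi(\boldsymbol x)\,\mathrm d\boldsymbol x,$$

where the probability density function (PDF) $\overline\varphi$ is a convex combination of product densities.

Cui, Dick and Pillichshammer [2] proposed a quasi-Monte Carlo (QMC) rule $\mathcal A_{N,s}$ for this problem. It divides $N$ points among the $r$ heaviest components, discards a tail of mass at most $\delta/N$, and samples each component by applying its inverse distribution function to a digital $(t,s)$-sequence. Their main estimate [2, Theorem 1], on which their other theorems rest, is

$$\left|\int_{[\boldsymbol a,\boldsymbol b]} f\,\overline\varphi\,\mathrm d\boldsymbol x-\mathcal A_{N,s}(f)\right|\le \|f\|_{p,s,\boldsymbol\gamma}\,\frac{\delta+3r-2}{N}\Big[1+5\cdot2^t\log(2N)\,G(N)\Big].\tag{1}$$

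The notation is explained below; $G(N)$ has order $(\log N)^s$. Other QMC methods for mixtures use transport maps [8] or randomized points with non-proportional allocation [7].

The proof in [2] reduces (1) to a theorem of Dick and Pillichshammer on product densities [3, Theorem 3]. That theorem is proved by expanding $f$ in a Haar series adapted to the density, estimating the coefficients, and passing to Walsh functions. The resulting sums are then bounded for digital nets and sequences.

A second proof can be assembled from classical results. The identity of Hlawka [5] and Zaremba [14] expresses an integration error through the discrepancy of the nodes, and coordinate-wise inversion preserves discrepancy; see [1, 6] for non-uniform measures. The work then lies in bounding the discrepancy of a $(t,s)$-sequence. The usual method, due to Sobol' [12] and Niederreiter [9, 10], first treats nets by a recursion on their size and dimension, and then splits an initial segment of the sequence into nets. Another method uses Atanassov's signed splittings [4].

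We also use the Hlawka–Zaremba identity, but obtain the discrepancy estimate from a single partition of a cube. The boxes of the partition are labelled by binary words, and only words with few ones contribute to the error. This treats all projections and all sample sizes at once. No series expansion, recurrence for discrepancies or splitting into nets is needed. Everything used beyond linear algebra and basic real analysis is proved here.

The discrepancy estimate itself is not new. Our count reproduces Sobol's bound for nets, and the partition can be viewed as the classical halving recursion carried out in one step. Adding the index of a point as an extra coordinate goes back to Roth [11] and is standard for nets [10, Chapter 4]. Dyadic decompositions of anchored boxes are also standard; see [13] for a recent use. Our contribution is the labelling argument and the short, complete proof of (1) that it gives.

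Section 2 fixes the setting, and Section 3 proves a stronger form of (1). Sections 4 and 5 derive the remaining theorems of [2], by a condensed version of the reductions used there.

## 2 Background

### 2.1 The class of integrands

Write $[s]=\{1,\dots,s\}$ and $[\boldsymbol a,\boldsymbol b]=\prod_{j=1}^s[a_j,b_j]$, where $-\infty<a_j<b_j<\infty$. For $\mathfrak u=\{u_1<\dots<u_k\}\subseteq[s]$ put $\partial_{\mathfrak u}=\partial_{u_1}\cdots\partial_{u_k}$. Fix positive weights $\boldsymbol\gamma=(\gamma_{\mathfrak u})_{\mathfrak u\subseteq[s]}$ and exponents $p,q\in[1,\infty]$ with $1/p+1/q=1$. For a function $f$ on $[\boldsymbol a,\boldsymbol b]$ whose derivatives $\partial_{\mathfrak u}f$ exist, let

$$\|f\|_{p,s,\boldsymbol\gamma}=\Bigg(\sum_{\mathfrak u\subseteq[s]}\bigg(\frac{\|\partial_{\mathfrak u}f\|_\infty}{\gamma_{\mathfrak u}}\bigg)^p\Bigg)^{1/p}.$$

Here $\|\cdot\|_\infty$ is the supremum norm, and an infinite exponent means a maximum. In particular, $\|f\|_\infty\le\gamma_\emptyset\|f\|_{p,s,\boldsymbol\gamma}$.

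If the norm is finite, then $f$ is Lipschitz. Its derivatives are Borel functions, being successive pointwise limits of difference quotients. We do not assume that they are continuous.

### 2.2 Digital sequences

Let $C_1,\dots,C_s$ be $\mathbb N\times\mathbb N$ matrices over $\mathbb F_2$ with finitely many non-zero entries in each column. For $n=n_0+2n_1+4n_2+\cdots$ with binary digits $n_i$, put $\vec n=(n_0,n_1,\dots)^\top$. Let $y_{n,j}\in[0,1)$ be the number whose binary digits are the entries of $C_j\vec n$, and let $\boldsymbol y_n=(y_{n,1},\dots,y_{n,s})$.

**Definition 1** (Niederreiter [9])**.** The sequence $(\boldsymbol y_n)_{n\ge0}$ is a *digital $(t,s)$-sequence over $\mathbb F_2$* if the following holds for all integers $d_1,\dots,d_s\ge0$. Take the first $d_j$ rows of each $C_j$ and truncate them to their first $t+d_1+\dots+d_s$ entries. Then these $d_1+\dots+d_s$ vectors are linearly independent.

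We fix such a sequence. A *dyadic box* is a product of intervals of the form $[i2^{-d},(i+1)2^{-d})$ with integers $d\ge0$ and $0\le i<2^d$. The coordinates of $[0,1)^{s+1}$ are numbered $0,\dots,s$. Definition 1 is used only through the following standard fact.

**Lemma 1.** *Let $L\ge0$ be an integer and $m=t+L$. Every dyadic box in $[0,1)^{s+1}$ of volume $2^{-L}$ contains exactly $2^t$ of the points $(n/2^m,\boldsymbol y_n)$, $0\le n<2^m$.*

*Proof.* Let the sides have lengths $2^{-d_0},\dots,2^{-d_s}$, and put $\ell=m-d_0=t+d_1+\dots+d_s$. Side $0$ prescribes the digits $n_\ell,\dots,n_{m-1}$. For $j\in[s]$, side $j$ prescribes the first $d_j$ entries of $C_j\vec n$. This gives $\ell-t$ independent linear equations for the $\ell$ remaining digits $n_0,\dots,n_{\ell-1}$, so there are $2^t$ solutions. ∎

## 3 Quasi-Monte Carlo integration for mixtures of product densities

Let

$$\overline\varphi=\sum_{v=1}^Jw_v\varphi_v,\qquad w_1\ge\dots\ge w_J\ge0,\qquad\sum_{v=1}^Jw_v=1,\tag{2}$$

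where each $\varphi_v$ is a product of PDFs on the intervals $[a_j,b_j]$. The mixtures in [2] have this form, with $w_v=c_{\boldsymbol k_v}/c$ in the notation used there.

If $\Phi$ is the distribution function of a PDF on $[a,b]$, put $\Phi^{-1}(y)=\max\{x\in[a,b]:\Phi(x)\le y\}$. This is the ordinary inverse when there is one. Since $\Phi$ is continuous and non-decreasing,

$$\Phi^{-1}(y)<z\iff y<\Phi(z)\qquad\text{for }y\in[0,1),\ z\in[a,b].\tag{3}$$

Let $\boldsymbol\Phi_v^{-1}$ be the map that applies, in each coordinate, the inverse belonging to the corresponding factor of $\varphi_v$.

We now recall the algorithm of [2]. Let $N\ge2$ be an integer and $\delta\in(0,N)$. Let $r\ge1$ be the least index with $w_1+\dots+w_r\ge1-\delta/N$, and set

$$N_v=\lfloor Nw_v\rfloor\quad\text{for }v<r,\qquad N_r=N-\sum_{v<r}N_v.$$

A component that receives no points contributes nothing. With $V=\{v\le r:N_v\ge1\}$, the rule is therefore

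$$\mathcal A_{N,s}(f)=\sum_{v\in V}\frac{w_v}{N_v}\sum_{n=0}^{N_v-1}f\big(\boldsymbol\Phi_v^{-1}(\boldsymbol y_n)\big).\tag{4}$$

To state the error bound, put

$$G(N)=\Bigg(\sum_{\emptyset\ne\mathfrak u\subseteq[s]}\Big(\gamma_{\mathfrak u}\prod_{j\in\mathfrak u}\big(3(b_j-a_j)\log N\big)\Big)^q\Bigg)^{1/q},$$

which is the quantity $G_{\boldsymbol\gamma,q,\boldsymbol a,\boldsymbol b}(N)$ of [2], and

$$\mathcal E=\frac{\delta+2r-1}{N}\Big[\gamma_\emptyset+2^tG(N)\Big].\tag{5}$$

**Theorem 1.** *For every mixture (2), every digital $(t,s)$-sequence over $\mathbb F_2$ and every $f$ with $\|f\|_{p,s,\boldsymbol\gamma}<\infty$, the rule (4) satisfies*

$$\left|\int_{[\boldsymbol a,\boldsymbol b]}f\,\overline\varphi\,\mathrm d\boldsymbol x-\mathcal A_{N,s}(f)\right|\le\|f\|_{p,s,\boldsymbol\gamma}\,\mathcal E.$$

**Remark 1.** Theorem 1 implies (1), because $2r-1\le3r-2$ and $1<5\log(2N)$. Here (1) carries the two conventions under which it is derived in [2]. The rule is constructed for $N\ge2$, and $\gamma_\emptyset\le1$ is used in the form $\|f\|_\infty\le\|f\|_{p,s,\boldsymbol\gamma}$.

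Neither convention can simply be dropped from (1). For $f\equiv1$ the error is the unsampled mass, while the right-hand side tends to $0$ as $\gamma_\emptyset\to\infty$. For $N=1$, take $w_1=1$, $\varphi_1(x)=2x$ on $[0,1]$, $f(x)=2x-1$, $p=\infty$, $\gamma_\emptyset=1$ and $\gamma_{\{1\}}=2$. The error is then $4/3$, and the right-hand side is $1+\delta$.

The proof of Theorem 1 rests on the following count.

**Lemma 2.** *Let $N\ge2$, $1\le M\le N$ and $\emptyset\ne\mathfrak u\subseteq[s]$, and let $\xi_j\in[0,1]$ for $j\in\mathfrak u$. Then*

$$\Big|\#\{0\le n<M:\ y_{n,j}<\xi_j\text{ for all }j\in\mathfrak u\}-M\prod_{j\in\mathfrak u}\xi_j\Big|\le2^t(3\log N)^{|\mathfrak u|}.$$

*Proof.* Put $L=\lceil\log_2N\rceil$, $m=t+L$ and $\xi_0=M/2^m\le1$. For a box $E\subseteq[0,1)^{s+1}$ let

$$\Delta(E)=\#\{0\le n<2^m:(n/2^m,\boldsymbol y_n)\in E\}-2^m\operatorname{vol}(E).$$

We have to bound $|\Delta(B)|$ for $B=\{\boldsymbol y\in[0,1)^{s+1}:y_j<\xi_j\text{ for all }j\in\mathfrak u\cup\{0\}\}$.

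Say that a dyadic box is *cut* in direction $j\in\mathfrak u\cup\{0\}$ if $\xi_j$ is an interior point of its $j$th side. A box that is cut in no direction lies inside $B$ or is disjoint from $B$.

Starting from the whole cube, perform $L$ rounds of bisection. In each round, halve every box in a direction in which it is cut, or in direction $0$ if there is none. At least one half is not cut in the chosen direction. Give one such half the letter $1$, and the other half the letter $0$. The result is a partition into dyadic boxes $E_\sigma$ of volume $2^{-L}$, one for each word $\sigma\in\{0,1\}^L$.

The cube is cut in at most $|\mathfrak u|+1$ directions. Halving creates no new cut, and each letter $1$ removes a cut as long as any remains. So if $\sigma$ has more than $|\mathfrak u|$ ones, then $E_\sigma\cap B$ is $E_\sigma$ or empty, and $\Delta(E_\sigma\cap B)=0$ by Lemma 1. For any other word, Lemma 1 shows that $\Delta(E_\sigma\cap B)$ is a difference of two numbers in $[0,2^t]$. Hence

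$$|\Delta(B)|\le2^t\sum_{i=0}^{|\mathfrak u|}\binom Li\le2^t(L+1)^{|\mathfrak u|}.$$

For the second inequality, encode a word by the list of positions of its ones, padded with zeros to length $|\mathfrak u|$. Finally, $2^{L+1}\le4(N-1)\le N^2$, so $L+1\le2\log_2N\le3\log N$. ∎

Integrating this estimate gives the bound for a single component.

**Proposition 1.** *Let $\varphi$ be a product PDF on $[\boldsymbol a,\boldsymbol b]$ whose factors have distribution functions $\Phi_1,\dots,\Phi_s$, and let $\boldsymbol\Phi^{-1}$ be the coordinate-wise inverse. If $N\ge2$, $1\le M\le N$ and $\|f\|_{p,s,\boldsymbol\gamma}<\infty$, then the error*

$$e(f)=\int_{[\boldsymbol a,\boldsymbol b]}f\varphi\,\mathrm d\boldsymbol x-\frac1M\sum_{n=0}^{M-1}f\big(\boldsymbol\Phi^{-1}(\boldsymbol y_n)\big)$$

*satisfies $|e(f)|\le2^tG(N)\|f\|_{p,s,\boldsymbol\gamma}/M$.*

*Proof.* A function $g$ with bounded derivative on $[a,b]$ satisfies $g(x)=g(b)-\int_a^bg'(z)\mathbf 1_{x<z}\,\mathrm dz$. Applying this to the variables $x_s,\dots,x_1$ in turn gives

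$$f(\boldsymbol x)=f(\boldsymbol b)+\sum_{\emptyset\ne\mathfrak u\subseteq[s]}(-1)^{|\mathfrak u|}\int\partial_{\mathfrak u}f(\boldsymbol z_{\mathfrak u},\boldsymbol b)\,\chi_{\boldsymbol z_{\mathfrak u}}(\boldsymbol x)\,\mathrm d\boldsymbol z_{\mathfrak u},\qquad\chi_{\boldsymbol z_{\mathfrak u}}(\boldsymbol x)=\prod_{j\in\mathfrak u}\mathbf 1_{x_j<z_j}.\tag{6}$$

The integral is over $\prod_{j\in\mathfrak u}[a_j,b_j]$, and $(\boldsymbol z_{\mathfrak u},\boldsymbol b)$ has coordinates $z_j$ for $j\in\mathfrak u$ and $b_j$ otherwise.

We have $\int\chi_{\boldsymbol z_{\mathfrak u}}\varphi\,\mathrm d\boldsymbol x=\prod_{j\in\mathfrak u}\Phi_j(z_j)$. By (3), $\chi_{\boldsymbol z_{\mathfrak u}}(\boldsymbol\Phi^{-1}(\boldsymbol y_n))=1$ exactly when $y_{n,j}<\Phi_j(z_j)$ for all $j\in\mathfrak u$. Lemma 2 with $\xi_j=\Phi_j(z_j)$ thus gives $|e(\chi_{\boldsymbol z_{\mathfrak u}})|\le2^t(3\log N)^{|\mathfrak u|}/M$.

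Now apply $e$ to (6). Constants have error zero, so Fubini's theorem yields

$$|e(f)|\le\frac{2^t}M\sum_{\emptyset\ne\mathfrak u\subseteq[s]}\frac{\|\partial_{\mathfrak u}f\|_\infty}{\gamma_{\mathfrak u}}\cdot\gamma_{\mathfrak u}\prod_{j\in\mathfrak u}\big(3(b_j-a_j)\log N\big).$$

Hölder's inequality gives the claim. ∎

It remains to sum over the components.

*Proof of Theorem 1.* The minimality of $r$ gives $w_r>0$, and $N_r\ge N(1-\sum_{v<r}w_v)\ge Nw_r$. Thus $r\in V$ and $w_r/N_r\le1/N$. For $v<r$ we have $Nw_v<N_v+1$. Hence $w_v/N_v<2/N$ if $v\in V$, and $w_v<1/N$ if $v\notin V$. Together with $\sum_{v>r}w_v\le\delta/N$, this shows that

$$\sum_{v\notin V}w_v\le\frac{\delta+r-1}N,\qquad\sum_{v\in V}\frac{w_v}{N_v}\le\frac{2r-1}N.$$

For $v\notin V$ use $|\int f\varphi_v\,\mathrm d\boldsymbol x|\le\gamma_\emptyset\|f\|_{p,s,\boldsymbol\gamma}$. For $v\in V$ use Proposition 1 with $M=N_v$. The total error is at most

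$$\|f\|_{p,s,\boldsymbol\gamma}\left[\frac{\delta+r-1}N\,\gamma_\emptyset+\frac{2r-1}N\,2^tG(N)\right]\le\|f\|_{p,s,\boldsymbol\gamma}\,\mathcal E.\qquad∎$$

## 4 Quasi-Monte Carlo integration for hat function approximations of a density

Fix a tensor product grid on $[\boldsymbol a,\boldsymbol b]$, not necessarily equidistant, with nodes $\boldsymbol x_{\boldsymbol k}$ and closed cells $R$. Let $h_{\boldsymbol k}$ be the product of piecewise linear hat functions that equals $1$ at $\boldsymbol x_{\boldsymbol k}$ and $0$ at all other nodes. For a bounded measurable function $g\ge0$ define

$$Hg=\sum_{\boldsymbol k}g(\boldsymbol x_{\boldsymbol k})h_{\boldsymbol k},\qquad\Omega(g)=\sum_R\operatorname{vol}(R)\sup_{\boldsymbol x,\boldsymbol x'\in R}|g(\boldsymbol x)-g(\boldsymbol x')|.$$

If $c=\int Hg>0$, then $Hg/c$ is a mixture of the product PDFs $h_{\boldsymbol k}/\int h_{\boldsymbol k}$ with weights $c^{-1}g(\boldsymbol x_{\boldsymbol k})\int h_{\boldsymbol k}$. The next lemma controls the errors from interpolation and normalization.

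**Lemma 3.** *(i) We have $\|g-Hg\|_{L_1}\le\Omega(g)$.*

*(ii) If $\pi,\varphi\ge0$ have integrals $Z,c\in(0,\infty)$ over a common domain, then $\|\pi/Z-\varphi/c\|_{L_1}\le2\|\pi-\varphi\|_{L_1}/Z$.*

*Proof.* At each point of a cell, $Hg$ is a convex combination of the values of $g$ at the vertices of that cell. This gives (i). For (ii), write $\pi/Z-\varphi/c=(\pi-\varphi)/Z+(c-Z)\varphi/(cZ)$ and use $|c-Z|\le\|\pi-\varphi\|_{L_1}$. ∎

**Theorem 2.** *Let $\overline\pi=\pi/Z$ be a bounded PDF on $[\boldsymbol a,\boldsymbol b]$ with $c=\int H\pi>0$, and let $\mathcal A_{N,s}$ be the rule (4) for the mixture $H\pi/c$. If $\|f\|_{p,s,\boldsymbol\gamma}<\infty$, then*

$$\left|\int_{[\boldsymbol a,\boldsymbol b]}f\,\overline\pi\,\mathrm d\boldsymbol x-\mathcal A_{N,s}(f)\right|\le2\|f\|_\infty\,\Omega(\overline\pi)+\|f\|_{p,s,\boldsymbol\gamma}\,\mathcal E.$$

*Proof.* Lemma 3 gives $\|\overline\pi-H\pi/c\|_{L_1}\le2\Omega(\overline\pi)$. Now apply Theorem 1 to $H\pi/c$. ∎

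**Remark 2.** Suppose that $\overline\pi$ is Hölder continuous in the maximum norm, with exponent $\beta$ and constant $\Lambda$. On the grid with $m_j$ equal steps in direction $j$,

$$\Omega(\overline\pi)\le\Lambda\prod_{j=1}^s(b_j-a_j)\,\max_{j\in[s]}\Big(\frac{b_j-a_j}{m_j}\Big)^\beta.$$

On an arbitrary grid, Euclidean Hölder constants $\Lambda(R)$ on the closed cells give

$$\Omega(\overline\pi)\le\sum_R\operatorname{vol}(R)\,\Lambda(R)\operatorname{diam}(R)^\beta.\tag{7}$$

These two cases yield Theorems 2 and 3 of [2]. In both, the rule is understood with the normalizations above: it includes the factor $1/c$, and boundary hat functions are divided by their actual integrals.

## 5 Quasi-Monte Carlo integration on general domains via a partition of unity

Let $\overline\pi=\pi/Z$ be a PDF on $D\subseteq\mathbb R^s$. Let $\psi_1,\dots,\psi_I$ be PDFs on $D$, let $\alpha_1,\dots,\alpha_I>0$ sum to $1$, and assume that $\Psi=\sum_i\alpha_i\psi_i>0$. Then $\pi=\sum_i\alpha_i\pi_i$ with $\pi_i=\pi\psi_i/\Psi$.

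For each $i$, choose an interval $Q_i=[-\boldsymbol a^{(i)},\boldsymbol a^{(i)}]$ and a map $S_i(\boldsymbol x)=\boldsymbol\mu_i+U_i\boldsymbol x$ with $U_i$ orthogonal. We require that $B_i=S_i(Q_i)$ lies in $D$, so that $f$ and $\pi$ can be evaluated there. We also require that $\psi_i\le\varepsilon$ on $D\setminus B_i$ and that $g_i=\pi_i\circ S_i$ is bounded on $Q_i$.

A grid on $Q_i$ defines $H_i$ and $\Omega_i$ as in Section 4. Assume that $c_i=\int_{Q_i}H_ig_i>0$. Let $\mathcal A^{(i)}$ be the rule (4) for $H_ig_i/c_i$ with $N^{(i)}\ge2$ points, and let $\mathcal E_i$ be the corresponding quantity (5) on $Q_i$. The combined algorithm of [2] is

$$\mathcal A(f)=\frac1c\sum_{i=1}^I\alpha_ic_i\,\mathcal A^{(i)}(f\circ S_i),\qquad c=\sum_{i=1}^I\alpha_ic_i.$$

For an $s$ times differentiable function $f$ on $D$, put $F_0=\|f\|_\infty$ and

$$F_k=\sup_{\boldsymbol x\in D}\sum_{j_1,\dots,j_k=1}^s|\partial_{j_1}\cdots\partial_{j_k}f(\boldsymbol x)|,\qquad\|f\|_{p,s,\boldsymbol\Gamma}=\Bigg(\sum_{\mathfrak u\subseteq[s]}\Big(\frac{F_{|\mathfrak u|}}{\gamma_{\mathfrak u}}\Big)^p\Bigg)^{1/p}.$$

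Grouping the sets $\mathfrak u$ by cardinality shows that this is the norm with order-dependent weights used in [2].

**Theorem 3.** *If $\|f\|_{p,s,\boldsymbol\Gamma}<\infty$, then*

$$\left|\int_Df\,\overline\pi\,\mathrm d\boldsymbol x-\mathcal A(f)\right|\le2\|f\|_\infty\Bigg(\varepsilon\int_D\frac{\overline\pi}\Psi\,\mathrm d\boldsymbol x+\frac1Z\sum_{i=1}^I\alpha_i\Omega_i(g_i)\Bigg)+\frac{\|f\|_{p,s,\boldsymbol\Gamma}}c\sum_{i=1}^I\alpha_ic_i\,\mathcal E_i.$$

*Proof.* Let $\varphi=\sum_i\alpha_i(H_ig_i)\circ S_i^{-1}$, with the $i$th term extended by zero outside $B_i$. The maps $S_i$ preserve volume, so $\int_D\varphi=c$. By Lemma 3(i),

$$\|\pi-\varphi\|_{L_1}\le\sum_i\alpha_i\bigg(\int_{D\setminus B_i}\pi_i\,\mathrm d\boldsymbol x+\Omega_i(g_i)\bigg)\le\varepsilon\int_D\frac\pi\Psi\,\mathrm d\boldsymbol x+\sum_i\alpha_i\Omega_i(g_i).$$

By Lemma 3(ii), replacing $\overline\pi$ with $\varphi/c$ changes the integral by at most the first term of the bound. The remaining error is

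$$\int_Df\,\frac\varphi c\,\mathrm d\boldsymbol x-\mathcal A(f)=\frac1c\sum_i\alpha_ic_i\bigg(\int_{Q_i}(f\circ S_i)\,\frac{H_ig_i}{c_i}\,\mathrm d\boldsymbol x-\mathcal A^{(i)}(f\circ S_i)\bigg).$$

The entries of $U_i$ have modulus at most $1$, so the chain rule gives $\|\partial_{\mathfrak u}(f\circ S_i)\|_\infty\le F_{|\mathfrak u|}$. Hence $\|f\circ S_i\|_{p,s,\boldsymbol\gamma}\le\|f\|_{p,s,\boldsymbol\Gamma}$. Applying Theorem 1 to each summand gives the second term. ∎

**Remark 3.** Theorem 4 of [2] assumes that $\pi$ and the $\psi_i$ are Hölder continuous with exponent $\beta$, and that $\pi/\Psi$ is bounded. With $\rho=\psi_i(\boldsymbol x)/\Psi(\boldsymbol x)\le1/\alpha_i$ we have

$$\pi_i(\boldsymbol x)-\pi_i(\boldsymbol x')=\rho\big(\pi(\boldsymbol x)-\pi(\boldsymbol x')\big)+\frac{\pi(\boldsymbol x')}{\Psi(\boldsymbol x')}\Big(\psi_i(\boldsymbol x)-\psi_i(\boldsymbol x')-\rho\big(\Psi(\boldsymbol x)-\Psi(\boldsymbol x')\big)\Big).$$

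Under those assumptions, each $g_i$ is therefore Hölder continuous with exponent $\beta$. Estimating $\Omega_i(g_i)$ as in (7), and comparing $\mathcal E_i$ with (1) as in Remark 1, gives that theorem.

## References

[1] C. Aistleitner and J. Dick, Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. Acta Arith. 167 (2015), 143–171.

[2] T. Cui, J. Dick, and F. Pillichshammer, Quasi-Monte Carlo methods for mixture distributions and approximated distributions via piecewise linear interpolation. arXiv:2304.14786 (2023).

[3] J. Dick and F. Pillichshammer, Weighted integration over a hyperrectangle based on digital nets and sequences. J. Comput. Appl. Math. 393 (2021), 113509.

[4] H. Faure and C. Lemieux, Improvements on the star discrepancy of $(t,s)$-sequences. Acta Arith. 154 (2012), 61–78.

[5] E. Hlawka, Funktionen von beschränkter Variation in der Theorie der Gleichverteilung. Ann. Mat. Pura Appl. 54 (1961), 325–333.

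[6] E. Hlawka and R. Mück, Über eine Transformation von gleichverteilten Folgen II. Computing 9 (1972), 127–138.

[7] V.N.P. Ho, A.B. Owen, and Z. Pan, Quasi-Monte Carlo with one categorical variable. arXiv:2506.16582 (2025).

[8] I. Klebanov and T.J. Sullivan, Transporting higher-order quadrature rules: quasi-Monte Carlo points and sparse grids for mixture distributions. arXiv:2308.10081 (2023).

[9] H. Niederreiter, Point sets and sequences with small discrepancy. Monatsh. Math. 104 (1987), 273–337.

[10] H. Niederreiter, Random Number Generation and Quasi-Monte Carlo Methods. SIAM, Philadelphia, 1992.

[11] K.F. Roth, On irregularities of distribution. Mathematika 1 (1954), 73–79.

[12] I.M. Sobol', On the distribution of points in a cube and the approximate evaluation of integrals. USSR Comput. Math. Math. Phys. 7 (1967), no. 4, 86–112.

[13] M. Ullrich, Discrepancy and numerical integration for the worst measure. arXiv:2611.37951 (2026).

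[14] S.K. Zaremba, Some applications of multidimensional integration by parts. Ann. Polon. Math. 21 (1968), 85–96.
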